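# Trained to Zero Loss, the DebiNet Estimator Converges to ±1

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-parameterized neural networks are used to partial out confounders, and their best-known guarantee is that the training loss vanishes. In DebiNet (Xu and Bu, 2021), one network fits both the outcome and the treatment, and the coefficient of interest is the slope between the two training residuals. At zero loss this slope is 0/0. In this paper, we compute its limit. For the ReLU network analyzed there, with a scalar treatment, a generic design and arbitrary labels, the estimator converges to exactly $+1$ or $-1$ with probability tending to one as the width $m$ grows. Its reported standard error converges to zero. The collapse follows an explicit curve on the time scale $\sqrt m$, so the infinite-width theory does not see it. For smooth activations we also treat multivariate treatments and obtain a limit that depends on neither the outcome nor the treatment. For one treatment, this limit is a fair sign or a standard Cauchy variable, according to the law of the output weights.

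## 1 Introduction

The partially linear model (PLM)
$$y=D\beta+f(Z)+\text{noise}$$
combines an interpretable coefficient $\beta$ with an unrestricted adjustment for confounders $Z$. Following Robinson (1988), one regresses $y$ and $D$ on $Z$ and then applies ordinary least squares (OLS) to the residuals. The PLM-NN estimator of Xu and Bu (2021), which is the estimation step of DebiNet, performs the first stage with a single wide multi-output network and no sample splitting.

Xu and Bu prove that gradient flow drives the training residuals to zero. Separately, they analyze the OLS step when the first-stage errors act as independent measurement errors. These two regimes differ, because at zero loss the first-stage error is exactly minus the true residual. In practice they stop early.

OLS is invariant under a common rescaling of the residuals, however, so the estimator can have a limit even as they vanish. **What does PLM-NN converge to when the network converges?** We answer in three steps.

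1. With a scalar treatment and $\pm1$ output weights, the network is exactly two separate networks, one fitting $y+D$ and the other $y-D$.
2. The two halves converge at slightly different exponential rates, which forces the estimator to $\pm1$ whatever $\beta$ is. We prove this for the nonlinear ReLU dynamics and find the limiting late-time trajectory.
3. For smooth activations and any number of treatments, the fully trained estimator is inconsistent. Under a rank condition, it is asymptotically a function of the confounders and the initialization alone.

### 1.1 Related Work

**Partially linear models.** Inference with learned nuisance functions has been justified by cross-fitting (Chernozhukov et al., 2018) and by algorithmic stability (Chen et al., 2022). Yan et al. (2025) prove root-$n$ normality for over-parameterized networks trained by a penalized gradient flow. These results do not describe a regression between residuals that are trained to zero. Cauchy limits are classical for unidentified instrumental-variable models (Phillips, 1989). Our model is identified, and the Cauchy variable comes from the initialization.

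**Over-parameterized neural networks.** We use the neural tangent kernel (NTK) of Jacot et al. (2018) and the lazy-training argument of Du et al. (2019). It is known that gradient descent leaves its last errors along the smallest eigenvalues (Arora et al., 2019; Wu et al., 2021). For a multi-output network, the smallest eigenvalue of the limiting NTK is degenerate, and our answer depends on how it splits. An additive $O(m^{-1/2})$ approximation of the outputs (Lee et al., 2019) cannot determine a ratio of vanishing residuals.

**Finite-width effects.** Finite width couples the outputs of a network (Roberts et al., 2022). For smooth activations, the kernel moves much less than it fluctuates at initialization (Dyer and Gur-Ari, 2020; Huang and Yau, 2020). Theorem 2 combines this fact with degenerate perturbation theory (Kato, 1966). ReLU kernels can move more (Geiger et al., 2020), and the standard bound on their movement has the same order as the splitting. Controlling this movement for all time is the main difficulty in Theorem 1.

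## 2 Setup and Notation

Fix $y\in\mathbb R^n$, $D\in\mathbb R^{n\times p}$ and a matrix $Z$ with unit rows $Z_i\in\mathbb R^d$. Put $M=[y,D]$ and $q=p+1\le n$. The network is
$$F(z)=\frac1{\sqrt m}\sum_{r=1}^mA_r\,\sigma(w_r^\top z)\in\mathbb R^q .$$
All weights are initialized independently, with $w_r(0)\sim N(0,I)$. Only the $w_r$ are trained. We consider two settings.

- **ReLU**, the setting of Theorem 1 of Xu and Bu: $\sigma(x)=\max(x,0)$, and the entries of $A_r$ are uniform signs.
- **Smooth**: $\sigma\in C^3$ is not affine and $\sigma',\sigma'',\sigma'''$ are bounded. The entries of $A_r$ are either uniform signs or standard normal.

Let $F(t)\in\mathbb R^{n\times q}$ collect the fitted values, and let $R(t)=M-F(t)=[r_y,R_D]$. Residual matrices carry the Frobenius norm. The gradient flow of $\frac12\|R\|^2$ is
$$\dot w_r=\frac1{\sqrt m}\sum_i s_{ri}\,(RA_r)_i\,Z_i,\qquad s_{ri}=\sigma'(w_r^\top Z_i).\tag{2.1}$$

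For ReLU we read (2.1) as a differential inclusion (Filippov, 1988). On the *wall* $w_r^\top Z_i=0$, the *gate* $s_{ri}$ may take any value in $[0,1]$. Once a neuron is inactive on every input, it stays put with all gates zero. Global solutions exist, because the inclusion is upper semicontinuous with compact convex values, the loss is nonincreasing, and at most $m$ neurons stop. Solutions need not be unique, and our results cover all of them.

The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Hence in both settings, for almost every $t$,
$$\dot R=-K(t)[R],\qquad K(t)[Y]=\frac1m\sum_rG(s_r(t))\,YA_rA_r^\top,\tag{2.2}$$
where $G(s)_{ij}=s_is_jZ_i^\top Z_j$. Write $G_r=G(s_r(0))$ and $H=\mathbb E\,G_1$. We also use $H$ for the operator $Y\mapsto HY$, which equals $\mathbb E K(0)$.

**Assumption 1.** For $i\ne j$ we have $0<|Z_i^\top Z_j|<1$, and the least eigenvalue $\lambda_0$ of $H$ is simple.

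**Fact 2.1.** *Assumption 1 implies $\lambda_0>0$. If $d\ge3$, it holds for almost every design.*

The proof is in Appendix A. Let $v$ be a unit eigenvector for $\lambda_0$, and put
$$\Lambda=\mathbb E[G_1vv^\top G_1],\qquad \nu=(v^\top\Lambda v)^{1/2}\ge\lambda_0 .$$

By the central limit theorem,
$$R(0)\to X=M-F_0,\qquad \sqrt m\,(K(0)-H)\to\mathcal G\tag{2.3}$$
jointly in distribution, with $(F_0,\mathcal G)$ centered Gaussian. The summands of $F(0)$ are odd in $A_r$ and those of $K(0)$ are even, so $F_0$ and $\mathcal G$ are independent. We place all widths on one probability space where (2.3) holds almost surely (Lemma A.1). "Almost surely" refers to this space, with the data fixed.

## 3 PLM-NN Along the Training Path

We make the training time explicit.

> **Algorithm 1: PLM-NN at time $t$** (Xu and Bu, 2021)
>
> **Input:** $y$, $D$, $Z$, width $m$, time $t$.
> 1. Run (2.1) until time $t$.
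> 2. Return a minimizer $\hat\beta(t)$ of $\|r_y(t)-R_D(t)\beta\|$.

For $p=1$ we write $r_D=R_D$. The usual OLS standard error is
$$\widehat{\rm se}(t)=\frac{\|r_y-\hat\beta\, r_D\|}{\sqrt{n-1}\,\|r_D\|}.$$

**Lemma 3.1.** *Let $p=1$, let the output weights be signs, and put $r_\pm=r_y\pm r_D$. At every width,*
$$\dot r_\pm=-K_\pm(t)\,r_\pm,\qquad K_\pm(t)=\frac2m\sum_{r:\,A_{r1}A_{r2}=\pm1}G(s_r(t)),$$
*and whenever $r_D\ne0$,*
$$\hat\beta=\frac{\|r_+\|^2-\|r_-\|^2}{\|r_+-r_-\|^2}.\tag{3.1}$$

*Proof.* Each $A_r$ is parallel to one of $(1,1)$ and $(1,-1)$ and orthogonal to the other. Multiply (2.2) by these vectors. For (3.1), substitute $r_y=(r_++r_-)/2$ and $r_D=(r_+-r_-)/2$. ∎

Each neuron sees and affects only one of $r_+$ and $r_-$. The sign of $\hat\beta$ records which half of the network has the larger loss.

## 4 Gradient Flow Drives $\hat\beta$ to $\pm1$

For $p=1$, write $X=[x_y,x_D]$ and
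$$x_\pm=x_y\pm x_D,\qquad \beta_*=\frac{v^\top x_y}{v^\top x_D}.$$

**Theorem 1.** *Consider the ReLU setting with $p=1$, Assumption 1 and arbitrary $y,D$. There are a measurable function $\Psi:\mathbb R^n\to\mathbb R$, depending only on $Z$, and a standard normal variable $N$, independent of $X$, such that with*
$$\Gamma=\nu N+\Psi(x_-)-\Psi(x_+)$$
*the following hold almost surely.*

*(i) For every sufficiently large $m$, every gradient flow satisfies*
$$\lim_{t\to\infty}\hat\beta(t)=\operatorname{sign}\Gamma\in\{-1,1\},\qquad\lim_{t\to\infty}\widehat{\rm se}(t)=0 .$$

*(ii) If $t_m\to\infty$ and $t_m/\sqrt m\to\tau\in[0,\infty]$, then*
$$\hat\beta(t_m)\to\frac{\beta_*+\tanh(\Gamma\tau)}{1+\beta_*\tanh(\Gamma\tau)},\qquad\widehat{\rm se}(t_m)\to0,$$
*provided the denominator is nonzero. For each fixed $\tau$, this proviso holds almost surely.*

In particular, for any measurable choice of flow,
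$$\lim_{m\to\infty}\mathbb P\Big(\lim_{t\to\infty}\hat\beta(t)=1\Big)=\mathbb E\,\Phi\!\left(\frac{\Psi(x_-)-\Psi(x_+)}{\nu}\right)\in(0,1),$$
where $\Phi$ is the standard normal distribution function. The remaining probability goes to $-1$. The data affect only the odds, and neither sign is excluded on any data set.

Part (ii) shows that the limits in width and time do not commute. Taking $m\to\infty$ first gives $\beta_*$, and taking $t\to\infty$ first gives $\pm1$.

Now draw the data from any PLM in which $Z_i$ has a density on the sphere, with $d\ge3$. By Fact 2.1, the theorem applies conditionally on the data, for each $n$. So if $m$ grows fast enough with $n$, the fully trained estimator is inconsistent for every $\beta\ne\pm1$, and the coverage of its OLS interval tends to zero.

*Proof of Theorem 1 (sketch).* Appendix B gives the complete proof. Both $r_+$ and $r_-$ align with $v$ and then decay at the rates $v^\top K_\pm(t)v$. At initialization these rates differ by a Gaussian amount of order $m^{-1/2}$.

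During training, up to order $\sqrt m$ neurons cross a wall or stick to it, and this could cancel the difference. We show that their total effect converges to $2m^{-1/2}\Psi(x_\pm)$, which is independent of the Gaussian term. The key observation is that, for each type of neuron, some eigenvector of $H$ pushes the neuron the same way on both sides of its wall at all times. Its final side is therefore monotone in that direction, and so is stable for almost every initial residual.

The limiting rates thus differ almost surely. Hence $\|r_+\|/\|r_-\|$ tends to $0$ or $\infty$, and (3.1) applies.

## 5 Smooth Networks Forget the Labels

For smooth activations, the data no longer affect even the odds. Define the symmetric $q\times q$ matrix $\mathcal G_v$ by $u^\top\mathcal G_vu'=v^\top\mathcal G[vu^\top]u'$. Let $u_*$ be a unit eigenvector for its least eigenvalue, and put
$$Q_*=-(H-\lambda_0I)^{+}\,\mathcal G[vu_*^\top],$$
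where $+$ denotes the pseudoinverse. With $b(\beta)=(1,-\beta^\top)^\top$, set
$$\beta^\dagger=\arg\min\{\|Q_*b(\beta)\|:\ u_*^\top b(\beta)=0\}.\tag{5.1}$$
Neither $y$ nor $D$ appears in this definition.

Let $\Xi$ be a symmetric $q\times q$ matrix with independent entries on and above the diagonal. Its off-diagonal entries are $N(0,1)$. Its diagonal entries are $0$ for sign output weights and $N(0,2)$ for normal output weights.

**Theorem 2.** *Consider the smooth setting with any $p\ge1$, Assumption 1 and arbitrary $y,D$.*

*(i) Up to sign, $u_*$ has the law of the least eigenvector of $\Xi$. Almost surely, for every $\beta\in\mathbb R^p$,*
$$\liminf_{m\to\infty}\,\liminf_{t\to\infty}\|\hat\beta(t)-\beta\|\ge|u_*^\top b(\beta)|.$$

*(ii) Suppose that $p=1$ or $\operatorname{rank}\Lambda\ge q$. The rank condition holds whenever the $Z_i$ are linearly independent. Then almost surely $\beta^\dagger$ is well defined and*
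$$\lim_{m\to\infty}\,\limsup_{t\to\infty}\|\hat\beta(t)-\beta^\dagger\|=0 .$$

*(iii) For $p=1$, $\beta^\dagger$ is uniform on $\{-1,1\}$ for sign output weights and standard Cauchy for normal output weights.*

The proof is in Appendix C. The law of the lower bound in (i) does not depend on $n$. That bound is positive with probability at least $1/2$, because the first coordinate of $u_*$ is nonzero and can be flipped without changing the law. More data therefore do not help. By (ii), two studies with the same confounders and the same initialization report asymptotically the same coefficients, whatever their outcomes and treatments.

## 6 Discussion

We have determined the endpoint of PLM-NN for the original ReLU network with one treatment, and for smooth networks with several. Stopping the training is necessary for the validity of this in-sample estimator. A small reported standard error gives no assurance, since in Theorem 1 it vanishes at the wrong answer.

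Our results concern gradient flow with fixed output weights, and the required width is not quantified in $n$. The final collapse occurs when the loss is $e^{-\Theta(\sqrt m)}$, which for very wide networks is below floating-point precision. The earlier failure, with $\hat\beta\approx\beta_*$ and a small standard error, occurs after a time that does not grow with $m$. We make no claim about the experiments of Xu and Bu, which use Adam and early stopping.

The ReLU case with $p\ge2$ remains open. There the network no longer splits, and neurons stuck on a wall can be released at times of order $\sqrt m$.

---

# Supplementary Material

Throughout, $\varepsilon=m^{-1/2}$. Constants may depend on the data and the sample point, but not on $m$, $t$ or the flow.

## A Preliminaries

*Proof of Fact 2.1.* Let $\mu_k$ be the normalized Hermite coefficients of $\sigma'$. Then
$$H_{ij}=\sum_{k\ge0}\mu_k^2(Z_i^\top Z_j)^{k+1}.$$
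Infinitely many $\mu_k$ are nonzero, because $\sigma'$ is bounded and nonconstant. For pairwise nonparallel inputs, the entrywise powers of $ZZ^\top$ are positive semidefinite and tend to $I$. Hence $H\succ0$.

The series is continuous on all designs and real analytic on the pairwise nonparallel ones. These form a connected manifold when $d\ge3$. It therefore suffices to find one design at which the discriminant of $H$ is nonzero.

We show by induction on $n$ that, for any positive weights $\omega$, some nonparallel design gives $H\operatorname{diag}(\omega)$ a simple spectrum. The case $n=1$ is trivial. Take such a design for the weights $(\omega_1,\dots,\omega_{n-2},\omega_{n-1}+\omega_n)$ and set $Z_n=Z_{n-1}$. The new spectrum is the previous positive spectrum together with $0$, so it is simple. It remains simple after a small perturbation of $Z_n$.

Finally, designs with an orthogonal or parallel pair form a null set. ∎

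For ReLU, a *type* is a pair $(i,s)$ with $s\in\{0,1\}^n$ and $s_i=0$. Let $P_{i,s}$ be the probability, for $w\sim N(0,I)$ conditioned on $w^\top Z_i=0$, that $1\{w^\top Z_j>0\}=s_j$ for all $j\ne i$.

**Lemma A.1.** *The initializations can be coupled so that, almost surely, (2.3) holds together with the following.*

*(a) ReLU, $p=1$. Fix a type $(i,s)$, a vector $A\in\{\pm1\}^2$ and a bounded interval $\mathcal J$. The number of neurons with $A_r=A$, $\sqrt m\,w_r(0)^\top Z_i\in\mathcal J$ and $s_{rj}(0)=s_j$ for $j\ne i$ is*
$$\sqrt m\left(\frac{P_{i,s}|\mathcal J|}{4\sqrt{2\pi}}+o(1)\right).$$
*For each $B$, only $o(\sqrt m)$ neurons start within $B\varepsilon$ of two walls.*

*(b) Smooth. The averages $m^{-1}\sum_r\|A_r\|^4$ are bounded. For all indices, at initialization,*
$$\frac1m\sum_rA_{rl}A_{rl'}A_{rl''}\,\sigma''(w_r^\top Z_i)\,\sigma'(w_r^\top Z_j)\,\sigma'(w_r^\top Z_k)\to0 .$$

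*Proof.* The counts in (a) are binomial. The first has the stated mean. The second has bounded mean, because the inputs are not parallel. So (a) holds in probability, and so does (b) by the law of large numbers and the symmetry of $A_r$.

Use rational intervals and integer $B$, which suffice by monotonicity. Apply Skorokhod's representation theorem to the resulting countable family of statistics, together with those in (2.3). Then draw each initialization from its conditional law given these statistics. ∎

From now on we fix such a sample point and an arbitrary flow for each $m$. Because the choice is arbitrary, the conclusions are uniform over flows.

**Lemma A.2.** *There is $B$ such that, for large $m$ and all $t$,*
$$\|w_r(t)-w_r(0)\|\le B\varepsilon\|A_r\|,\qquad\|K(t)-H\|\le B\varepsilon,$$
$$\|R(t)-e^{-tH}R(0)\|\le B\varepsilon e^{-\lambda_0t/2}.$$
*In the smooth setting, also $\sup_t\|K(t)-H-\varepsilon\mathcal G\|=o(\varepsilon)$.*

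*Proof.* We follow Du et al. (2019). Put $B_0=2\sqrt n\|\sigma'\|_\infty(\|X\|+1)/\lambda_0$. As long as every neuron has moved by at most $2B_0\varepsilon\|A_r\|$, we have $\|K(t)-K(0)\|=O(\varepsilon)$. For ReLU this holds because only $O(\sqrt m)$ neurons can change a gate. In the smooth setting it holds because $\sigma'$ is bounded and Lipschitz.

During this time $K(t)\succeq\lambda_0/2$ for large $m$, so $\|R(t)\|\le\|R(0)\|e^{-\lambda_0t/2}$. Integrating (2.1) bounds the movement by $B_0\varepsilon\|A_r\|$. By continuity, these bounds hold for all time. The third inequality follows from
$$R(t)-e^{-tH}R(0)=-\int_0^te^{-(t-t')H}(K(t')-H)[R(t')]\,dt'.$$

In the smooth setting, uniformly in $t$,
$$w_r(t)-w_r(0)=\varepsilon\sum_is_{ri}(0)\Big(\int_0^tR(t')A_r\,dt'\Big)_iZ_i+O(\varepsilon^2\|A_r\|^2).$$
By Taylor expansion, each entry of $K(t)-K(0)$ is $\varepsilon$ times a linear combination, with bounded coefficients, of the vanishing averages in Lemma A.1(b), plus $O(\varepsilon^2)$. Now use (2.3). ∎

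**Lemma A.3.** *Let $S$ be symmetric, let $\Pi$ project onto its least eigenspace, and let $g>0$ be the gap to the rest of its spectrum. Suppose $\dot x=-Sx+f$ with $\|f\|\le\delta\|x\|$, and put $z=\|x-\Pi x\|/\|\Pi x\|$. If $z(0)\le z_0<\infty$ and $\delta(2+z_0)^2<g$, then $\Pi x$ never vanishes and*
$$z(t)\le z_0e^{-gt}+\delta(2+z_0)^2/g .$$

*Proof.* Let $\lambda$ be the least eigenvalue. Almost everywhere,
$$\tfrac d{dt}\|\Pi x\|\ge-\lambda\|\Pi x\|-\delta\|x\|,\qquad\tfrac d{dt}\|x-\Pi x\|\le-(\lambda+g)\|x-\Pi x\|+\delta\|x\|.$$
Thus $\dot z\le-gz+\delta(1+z)^2$. While $z\le z_0+1$, the first inequality keeps $\Pi x$ nonzero, and integration gives the stated bound. That bound is strictly below $z_0+1$, so it holds for all time. ∎

## B Proof of Theorem 1

Applying Lemmas A.2 and A.3 to $r_\pm$ will reduce the theorem to a comparison of the two rates $v^\top K_\pm(t)v$. We first study one neuron near a wall, and then sum over neurons.

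### B.1 A comparison principle

Let $a,c$ be continuous functions of time. A *solution with velocities $(a,c)$* is a locally absolutely continuous function $\xi$ such that, almost everywhere,
$$\dot\xi=(1-\theta)a+\theta c,\qquad\theta\in[0,1],\tag{B.1}$$
with $\theta=0$ when $\xi<0$ and $\theta=1$ when $\xi>0$. Solutions exist from every starting point. The equation has the mirror symmetry $(\xi,a,c)\mapsto(-\xi,-c,-a)$.

On any time interval, two elementary facts hold.

- **(F1)** If $c<0$, a nonpositive solution stays nonpositive. If $c>0$, a positive solution stays positive.
- **(F2)** If $c>0$ and $\xi\le0$, then $\dot\xi\ge a$ almost everywhere. Indeed, at almost every zero of $\xi$ we have $\dot\xi=0$, and (B.1) then forces $a\le0$.

**Lemma B.1.** *Let $\xi$ and $\bar\xi$ be solutions on $[0,T]$ with velocities $(a,c)$ and $(\bar a,\bar c)$. Suppose $a<\bar a$, $c<\bar c$ and $\xi(0)<\bar\xi(0)$. Then at every $t\in[0,T]$, either $\xi(t)<\bar\xi(t)$, or*
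$$\xi(t)=\bar\xi(t)=0\quad\text{and}\quad c(t)<0<\bar a(t).$$

*Proof.* Call a time good if the conclusion holds. Every good time is followed by an interval of good times. In the first case this is continuity. In the second, (F1) and its mirror image give $\xi\le0\le\bar\xi$ for a while.

If some time is bad, there is therefore a first bad time $t_0>0$, and $\xi(t_0)=\bar\xi(t_0)$. The common value is zero. Otherwise $\bar\xi-\xi$ would be strictly increasing near $t_0$, and hence negative just before it. Since $t_0$ is bad, $c(t_0)\ge0$ or $\bar a(t_0)\le0$. By symmetry, assume the former.

Then $\bar c>0$ on some interval $[t_1,t_0]$ with $t_1<t_0$. On it, $\xi\le\bar\xi\le0$ by (F1), and $\dot{\bar\xi}\ge\bar a$ by (F2). Wherever the gap $\bar\xi-\xi$ is positive, we have $\xi<0$, so the gap has derivative at least $\bar a-a>0$. Such a gap could not close at $t_0$.

Hence $\xi=\bar\xi$ on $[t_1,t_0]$. The times in $[t_1,t_0)$ are good, so there $\bar\xi=0$ and $\bar a>0$. This contradicts $\dot{\bar\xi}\ge\bar a$. ∎

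### B.2 The final side of a neuron

Fix a type $(i,s)$ and put
$$k=\sum_js_j(Z_i^\top Z_j)e_j,\qquad\alpha=k^\top v,\qquad\gamma=(k+e_i)^\top v,$$
where $e_j$ are the standard basis vectors. Suppose the gates of neuron $r$ other than the $i$th stay equal to those of $s$. By (2.1), $\xi=\sqrt m\,w_r^\top Z_i$ solves (B.1) with
$$a=k^\top\rho,\qquad c=(k+e_i)^\top\rho,\qquad\rho(t)=R(t)A_r .$$
We say that $\xi$ is *driven by* $\rho$. When $s=0$, it stops as soon as $\xi\le0$.

A sequence of continuous paths $\rho_m$ is *admissible for* $x\in\mathbb R^n$ if $v^\top x\ne0$ and
$$\sup_te^{\lambda_0t/2}\|\rho_m(t)-e^{-tH}x\|\to0,\tag{B.2}$$
$$\rho_m(t)/\|\rho_m(t)\|\to\operatorname{sign}(v^\top x)\,v\quad\text{as }\min(t,m)\to\infty.\tag{B.3}$$

**Lemma B.2.** *For each type there are finite measurable functions $U,L$ with the following property, for almost every $x$. Let $\rho_m$ be admissible for $x$ and let $\delta>0$. If $\min(t,m)$ is large enough, every solution driven by $\rho_m$ satisfies:*

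- *when $\gamma\ne0$: $\ \xi(t)>0$ if $\xi(0)>U(x)+\delta$, and $\xi(t)\le0$ if $\xi(0)<U(x)-\delta$;*
- *when $\alpha\ne0$: $\ \xi(t)<0$ if $\xi(0)<L(x)-\delta$, and $\xi(t)\ge0$ if $\xi(0)>L(x)+\delta$.*

*Proof.* Set $U=0$ if $\gamma=0$, and $L=0$ if $\alpha=0$.

If $s=0$, then $\alpha=0$, and $\xi(t)>0$ exactly when $\xi(0)>\max_{t'\le t}\big(-\int_0^{t'}c\big)$. By (B.2) we can take $U(x)=\sup_t\big(-\int_0^t(e^{-t'H}x)_i\,dt'\big)$.

Let $s\ne0$ and $\gamma\neq0$. Assumption 1 gives $k\ne0$. Since $k_i=0$,
$$k^\top(k+e_i)=\|k\|^2>0 .$$
Expanding this inner product in an eigenbasis of $H$, we find an eigenvector $h$ with $k^\top h>0$ and $(k+e_i)^\top h>0$.

Call a solution driven by $e^{-tH}x$ an *$x$-solution*. For $\eta>0$, replacing $x$ by $x+\eta h$ strictly increases both velocities at every time. Define
$$U(x)=\inf\{\xi(0):\ \xi\text{ is an $x$-solution that is positive at all large times}\}.$$
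This is finite, because the velocities are integrable. Its strict sublevel sets are projections of Borel subsets of $\mathbb R^n\times C[0,\infty)$, so it is Lebesgue measurable. By Lemma B.1, $\eta\mapsto U(x+\eta h)$ is nonincreasing, and so has countably many discontinuities. By Fubini's theorem, it is continuous at $\eta=0$ for almost every $x$.

Fix such an $x$. Choose $\eta>0$ so small that $|U(x\pm\eta h)-U(x)|<\delta$ and that $v^\top(x\pm\eta h)$ has the sign of $v^\top x$. We can then choose:

- an $(x-\eta h)$-solution $\xi^-$ with $\xi^-(0)<U(x)+\delta$ that is eventually positive;
- an $(x+\eta h)$-solution $\xi^+$ with $\xi^+(0)=U(x)-\delta$, which cannot be eventually positive.

Write $(a^\pm,c^\pm)$ for their velocities and $(a_m,c_m)$ for the velocities given by $\rho_m$. For large $t$ and $m$, both $c^+$ and $c_m$ have the strict sign of $\gamma\,v^\top x$, the latter by (B.3). By (F1), $\xi^+$ is then eventually nonpositive. Fix $T$ so that on $[T,\infty)$ these sign statements hold for large $m$, and $\xi^+\le0<\xi^-$.

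By (B.2), for large $m$ we have $a^-<a_m<a^+$ and $c^-<c_m<c^+$ on $[0,T+1]$. Moreover,
$$\int_T^tc_m\ge\int_T^tc^-,\qquad\int_T^ta_m\le\int_T^ta^+\qquad\text{for all }t\ge T.\tag{B.4}$$
For $t>T+1$, this holds because the margin gained on $[T,T+1]$ exceeds the integral of the error in (B.2).

Let $\xi$ be driven by $\rho_m$, and suppose $\xi(0)>U(x)+\delta$. Lemma B.1 gives $\xi(T)\ge\xi^-(T)>0$. As long as $\xi$ stays positive, (B.4) gives $\xi(t)\ge\xi^-(t)>0$. So $\xi>0$ on $[T,\infty)$.

Suppose instead that $\xi(0)<U(x)-\delta$. Lemma B.1 gives $\xi(T)\le\xi^+(T)\le0$. If $c_m<0$ on $[T,\infty)$, then (F1) finishes the argument. Otherwise $c_m$ and $c^+$ are positive there, and Lemma B.1 gives the strict inequality $\xi(T)<\xi^+(T)$. As long as $\xi$ stays negative, (B.4) and (F2) give
$$\xi(t)=\xi(T)+\int_T^ta_m<\xi^+(T)+\int_T^ta^+\le\xi^+(t)\le0 .$$
So $\xi$ never reaches zero.

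Apart from $\gamma\ne0$, the argument used only that $k$ and $k+e_i$ have a positive inner product. Its mirror image gives $L$. ∎

### B.3 The two decay rates

Restoring the type as a subscript, define
$$\psi(x)=\frac1{\sqrt{2\pi}}\sum_{(i,s)}P_{i,s}\big(\alpha_{i,s}^2L_{i,s}(x)-\gamma_{i,s}^2U_{i,s}(x)\big),\qquad\Psi(x)=\frac{\psi(x)+\psi(-x)}4 .$$

The functions $w\mapsto\sigma(w^\top Z_i)$ have kinks on distinct hyperplanes, so they are linearly independent. The columns of $F_0$ are therefore independent nondegenerate Gaussian vectors. In particular, almost surely $v^\top x_\pm\ne0$, $v^\top x_D\ne0$, and Lemma B.2 applies at all four vectors $\pm x_+,\pm x_-$.

Put $u_\pm=v^\top r_\pm$ and $z_\pm=\|r_\pm-u_\pm v\|/|u_\pm|$. The operators $K_\pm$ are restrictions of $K$, so $\|K_\pm-H\|\le B\varepsilon$. By Lemma A.3, $u_\pm$ never vanishes and
$$z_\pm(t)\le C(e^{-gt}+\varepsilon),\tag{B.5}$$
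where $g$ is the gap above $\lambda_0$. Together with Lemma A.2, this shows that $R(t)A$ is admissible for $XA$, for each $A\in\{\pm1\}^2$.

**Lemma B.3.** *As $\min(t,m)\to\infty$, outside a null set of times,*
$$\sqrt m\;v^\top\big(K_\pm(t)-K_\pm(0)\big)v\to2\Psi(x_\pm).$$

*Proof.* Choose $B'>\sqrt2B$ larger than the absolute values of all the finitely many thresholds $U(XA)$ and $L(XA)$. By Lemma A.2, a gate can change only if the neuron starts within $B'\varepsilon$ of the corresponding wall. Neurons this close to two walls contribute $o(1)$, by Lemma A.1.

Each remaining neuron has a type $(i,s)$ and follows (B.1). Separating the component along $Z_i$,
$$v^\top G(s+\theta e_i)v=\Big\|\sum_js_jv_jZ_j+\theta v_iZ_i\Big\|^2=\text{const}+(\alpha+\theta v_i)^2,$$
where the constant does not depend on $\theta$. The last term is $\alpha^2$ when $\xi<0$ and $\gamma^2$ when $\xi>0$.

At almost every time with $\xi=0$, we have $(k+\theta e_i)^\top\rho=\dot\xi=0$. By (B.3), $\alpha+\theta v_i=(k+\theta e_i)^\top v$ then tends to zero, uniformly over neurons.

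Now fix a type and an output vector $A$, and put $\varrho=P_{i,s}/(4\sqrt{2\pi})$. By Lemmas A.1 and B.2, between times $0$ and $t$:

- if $\alpha\ne0$, the number of these neurons with $\xi<0$ changes by $\sqrt m\,(\varrho L(XA)+o(1))$;
- if $\gamma\ne0$, the number with $\xi>0$ changes by $-\sqrt m\,(\varrho U(XA)+o(1))$.

Each neuron has weight $2/m$ in $K_\pm$. Sum over the types and the two output vectors in each half. ∎

### B.4 Conclusion

At initialization,
$$\sqrt m\;v^\top\big(K_-(0)-K_+(0)\big)v=-\frac2{\sqrt m}\sum_rA_{r1}A_{r2}\,v^\top G_rv\to2\nu N .$$
Here $N$ is standard normal. It is a function of $\mathcal G$, and hence independent of $X$. So $\Gamma$ has a density given $X$, and $\Gamma\ne0$ almost surely.

Since $v^\top H(r_\pm-u_\pm v)=0$,
$$\frac d{dt}\log|u_\pm|=-v^\top K_\pm(t)v+O(\varepsilon z_\pm).$$
Put $\kappa=u_+/u_-$, which has constant sign. Lemma B.3 and (B.5) give
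$$\frac d{dt}\log|\kappa(t)|=\varepsilon\big(2\Gamma+\chi_m(t)\big),\tag{B.6}$$
where $\chi_m(t)$ is bounded and tends to zero as $\min(t,m)\to\infty$.

*Part (i).* Suppose $\Gamma>0$. For every large $m$, the right side of (B.6) eventually exceeds $\varepsilon\Gamma$. Thus $|\kappa(t)|\to\infty$, and (B.5) gives $\|r_-\|/\|r_+\|\to0$. By (3.1), $\hat\beta(t)\to1$. Since $\hat\beta$ minimizes the residual norm,
$$\sqrt{n-1}\;\widehat{\rm se}\le\frac{\|r_y-r_D\|}{\|r_D\|}=\frac{2\|r_-\|}{\|r_+-r_-\|}\to0 .$$
The case $\Gamma<0$ is symmetric.

*Part (ii).* Integrating (B.6) gives, in the extended real line,
$$\kappa(t_m)\to\kappa_\tau=\frac{\beta_*+1}{\beta_*-1}\,e^{2\Gamma\tau}.$$
By (B.5), after division by $\max(|u_+|,|u_-|)$, both $r_y(t_m)$ and $r_D(t_m)$ converge to multiples of $v$. The second multiple is nonzero when $\kappa_\tau\ne1$, which is the stated proviso. Hence $\widehat{\rm se}(t_m)\to0$ and
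$$\hat\beta(t_m)\to\frac{\kappa_\tau+1}{\kappa_\tau-1}=\frac{\beta_*+\tanh(\Gamma\tau)}{1+\beta_*\tanh(\Gamma\tau)} .$$
For fixed $\tau$ the proviso holds almost surely, because $X$ has a density and $\Gamma$ has a density given $X$. ∎

## C Proof of Theorem 2

**Step 1: the Gaussian limit.** For $u\in\mathbb R^q$,
$$\sqrt m\,(K(0)-H)[vu^\top]=\varepsilon\sum_rG_rv\,u^\top(A_rA_r^\top-I)+\varepsilon\sum_r(G_r-H)v\,u^\top .$$
The entries of $A_rA_r^\top-I$ have the same covariance as those of $\Xi$, and are independent of $G_r$.

Let $J=\operatorname{rank}\Lambda$. Write $\Lambda=\sum_{j=1}^J\ell_j\ell_j^\top$ with linearly independent $\ell_j$ and $\ell_1=\Lambda v/\nu$. Then $v^\top\ell_1=\nu$, and $v^\top\ell_j=0$ for $j\ge2$. Matching covariances gives, in law and jointly in $u$,
$$\mathcal G[vu^\top]=\sum_{j=1}^J\ell_j\,u^\top\Xi_j+\zeta u^\top,$$
where the $\Xi_j$ are independent copies of $\Xi$ and $\zeta$ is a Gaussian vector. Thus $\mathcal G_v=\nu\Xi_1+(v^\top\zeta)I$, which gives the law of $u_*$.

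The polynomial $\det[e_l,\Xi e_l,\dots,\Xi^{q-1}e_l]$ is nonzero at the adjacency matrix of a path starting at $l$. It is therefore nonzero almost surely, for every $l$. So $\Xi$ has a simple spectrum, and no coordinate of $u_*$ vanishes.

For $p=1$, the constraint in (5.1) already determines $\beta^\dagger=u_{*1}/u_{*2}$. With sign weights, $u_*$ is proportional to $(1,-\operatorname{sign}\Xi_{12})$. With normal weights, $\Xi$ is orthogonally invariant, so $u_*$ spans a uniformly random line. This proves (iii).

Let $p\ge2$ and $J\ge q$. For $b\perp u_*$,
$$Q_*b=-\sum_{j=2}^J(u_*^\top\Xi_jb)\,(H-\lambda_0I)^+\ell_j,$$
and the vectors $(H-\lambda_0I)^+\ell_j$ in this sum are linearly independent. Given $\Xi_1$, the variance of $u_*^\top\Xi_jb$ is at least
$$\sum_{l<l'}(u_{*l}b_{l'}+u_{*l'}b_l)^2 .$$
This is positive for $b\ne0$, because three or more numbers $b_l/u_{*l}$ cannot have all pairwise sums zero unless they all vanish.

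We thus have at least $p$ independent nondegenerate Gaussian functionals on the $p$-dimensional space $u_*^\perp$. Almost surely $Q_*$ is injective on that space, and (5.1) has a unique solution.

Finally, suppose the $Z_i$ are linearly independent and $x^\top\Lambda x=0$. Then the polynomial $s\mapsto x^\top G(s)v$ vanishes on an open box. Its coefficients $x_jv_j$ and $(x_iv_j+x_jv_i)Z_i^\top Z_j$ are therefore zero. Choosing $j$ with $v_j\ne0$ gives $x_j=0$, and then $x=0$. So $\operatorname{rank}\Lambda=n\ge q$.

**Step 2: the direction of the residual.** Write $R=vu^\top+R_\perp$ with $u=R^\top v$. The coordinates of $F_0^\top v$ are independent with variance $\mathbb E\big(\sum_iv_i\sigma(w^\top Z_i)\big)^2$. This is positive, because the gradient of the function inside has mean square $v^\top Hv>0$. By independence, $u_*^\top X^\top v\ne0$ almost surely. Choose the sign of $u_*$ to make it positive, which does not affect $\beta^\dagger$.

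Lemmas A.2 and A.3 give $\|R_\perp\|\le C(e^{-gt}+\varepsilon)\|u\|$, where $g$ is the gap of $H$ above $\lambda_0$. Since $K(t)=H+\varepsilon\mathcal G+o(\varepsilon)$ uniformly in $t$,
$$\dot u=-\lambda_0u-\varepsilon\mathcal G_vu+\varepsilon\|u\|\chi_1,$$
$$\dot R_\perp=-HR_\perp-\varepsilon(I-vv^\top)\mathcal G[vu^\top]+\varepsilon\|u\|\chi_2 .$$
The errors $\chi_1,\chi_2$ are bounded and tend to zero as $\min(t,m)\to\infty$.

Up to time $m^{1/4}$, the vector $e^{\lambda_0t}u$ changes by $o(1)$. From then on, apply Lemma A.3 to it in the time variable $\varepsilon t$, with $S=\mathcal G_v$ and $\delta=o(1)$. For $\hat u=u/\|u\|$ we obtain
$$\lim_m\limsup_t\|\hat u-u_*\|=0 .$$

The matrix $Q=R_\perp/(\varepsilon\|u\|)$ satisfies $\limsup_t\|Q\|\le C$ and
$$\dot Q=-(H-\lambda_0I)Q-(I-vv^\top)\mathcal G[v\hat u^\top]+\chi_2+O(\varepsilon)Q .$$
Its columns lie in $v^\perp$, where $H-\lambda_0I\succeq g$. Variation of constants gives
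$$\lim_m\limsup_t\|Q-Q_*\|=0 .$$

**Step 3: least squares.** To evaluate the iterated limits, it suffices to consider arbitrary times $t_m$ along which $(\hat u,Q)\to(u_*,Q_*)$. The vector $\hat b=b(\hat\beta(t_m))$ minimizes
$$\frac{\|Rb\|^2}{\varepsilon^2\|u\|^2}=m(\hat u^\top b)^2+\|Qb\|^2$$
over vectors with first coordinate one.

Let $b^\circ\perp u_*$ have first coordinate one. Since $u_{*2}\ne0$, adjusting its second coordinate by $o(1)$ makes it orthogonal to $\hat u$. Therefore
$$m(\hat u^\top\hat b)^2+\|Q\hat b\|^2\le\|Q_*b^\circ\|^2+o(1).\tag{C.1}$$
In particular $\hat u^\top\hat b\to0$. For every $\beta$,
$$\|\hat\beta-\beta\|\ge|\hat u^\top(b(\beta)-\hat b)|\to|u_*^\top b(\beta)|,$$
which proves (i).

Under the hypothesis of (ii), the vectors $\hat b$ are bounded. Otherwise, by (C.1), a limit point of $\hat b/\|\hat b\|$ would be a unit vector in $u_*^\perp\cap\ker Q_*$ with first coordinate zero. For $p=1$ this contradicts $u_{*2}\ne0$, and for $p\ge2$ it contradicts the injectivity in Step 1.

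Now take $b^\circ=b(\beta^\dagger)$ in (C.1). Every limit point of $\hat b$ is feasible for (5.1) and attains its minimum. By uniqueness, $\hat\beta(t_m)\to\beta^\dagger$. ∎
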